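# The Exact Orders of Multipoint and Inverse Free Methods with Memory in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary affine invariant methods for smooth equations with a simple solution in Banach spaces. An iteration is a fixed finite formula in $F$, its derivatives and its mean value divided differences. It stores finitely many points and at most one approximate inverse, whose update is prescribed by a residual bound of at least second order. We prove that the worst-case R-order of every superlinear method of this kind is the Perron root of a nonnegative integer matrix. The size of the matrix is the number of stored objects, whatever the dimension of the space. We determine exactly which numbers occur and give an algorithm for the order. With a suitable admissible update, the order is attained on almost every polynomial system of large enough dimension and degree. For methods storing one point and one operator, an order between $3.86$ and $4.14$ must equal four.

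*Key words and phrases.* Banach space; inverse free method; method with memory; divided difference; R-order; Perron root.

## 1. Introduction

Let $E_1,E_2$ be real Banach spaces, let $\Omega\subset E_1$ be open and convex, and let $F:\Omega\to E_2$ be smooth. We consider the equation

$$F(x)=0 \tag{1.1}$$

near a solution $x^*$ at which $F'(x^*)$ is invertible. Throughout,

$$[x,y;F]=\int_0^1F'(y+t(x-y))\,dt .$$

Ulm [17] and Moser [12] avoided the linear problem in Newton's method by storing an approximation $T_n$ of $F'(x^*)^{-1}$. Argyros, Shakhno, Yarmola, Regmi and Shrestha [1] combined this idea with Kurchatov's divided difference. Their iteration can be written as

$$
\begin{aligned}
&p_n=x_n-T_nF(x_n),\qquad q_n=p_n-T_nF(p_n),\qquad x_{n+1}=q_n-T_nF(q_n),\\
&T_{n+1}=T_n\sum_{i=0}^{5}(I-KT_n)^i,
\end{aligned} \tag{1.2}
$$

where $K$ is, for example, one of

$$[2p_n-x_n,x_n;F],\qquad [2x_{n+1}-q_n,q_n;F],\qquad [2x_{n+1}-x_n,x_n;F]. \tag{1.3}$$

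R-order four is announced in [1] for the first choice, but the orders measured there for it lie between $2.5$ and $3.1$. Other choices give values close to four. This raises two questions. How can the exact order of such a formula in Banach spaces be found? Which numbers can be orders at all?

The usual approach derives inequalities for the errors and extracts an order from their exponents; see Traub [16], Ortega and Rheinboldt [13], Herzberger [10], and Feldstein and Traub [9]. This gives a lower bound, which can miss cancellations between different iterations (Example 3.3). Results on maximal orders, such as Colbrook's proof of the Kung–Traub conjecture [7], bound a whole class of methods and do not give the order of a particular one.

The closest exact result is due to Favre and Jonsson [8]. For a dominant holomorphic iteration in two *scalar* variables, the order is a quadratic integer; see [2] for a recent extension to two-dimensional regular local rings. In a Banach space there are infinitely many scalar variables, and a polynomial iteration can have any real order above one (Remark 2.9). Any restriction must therefore come from the fact that one formula is used for all $F$.

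**Definition 1.1.** *A state consists of $k\ge1$ points $x^1,\dots,x^k$ and $j\in\{0,1\}$ operators $T\in L(E_2,E_1)$. Put $d=k+j$. The limit state is $x^i=x^*$, $T=F'(x^*)^{-1}$. Computed points, vectors and operators are obtained from the state and the identity maps by finitely many of the following operations.*

1. *Subtract two points, or add a vector of $E_1$ to a point.*
2. *Form $F(x)$, $[x,y;F]$ or $F^{(\ell)}(x)(u_1,\dots,u_{\ell-1},\cdot)$, for points $x,y$ and vectors $u_i$.*
3. *Form linear combinations of vectors or operators with constant coefficients, multiply operators, apply an operator to a vector, or invert an operator that is invertible at the limit state.*

*The spaces $E_1$ and $E_2$ are never identified. A method is given by*

$$x^i_{n+1}=\varphi_i\quad(1\le i\le k),\qquad \|I-KT_{n+1}\|\le C\big(\|I-KT_n\|^s+\|r\|\big). \tag{1.4}$$

*Here the points $\varphi_i$ and the vector $r$ are computed from the $n$-th state by fixed formulas, and $K$ is a fixed affine combination of divided differences at computed points. The exponent $s\ge2$ is an integer, or $s=\infty$, in which case its term is omitted. If $j=0$, there is no inequality.*

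The hyperpower update

$$T_{n+1}=T_n\sum_{i=0}^{s-1}(I-KT_n)^i \tag{1.5}$$

satisfies (1.4) with $r=0$. The choice $s=\infty$, $r=0$ means $T_{n+1}=K^{-1}$. The vector $r$ allows inexact derivatives, as in [1, Remark 2.2]. The definition includes the methods of Newton, Chebyshev, Jarratt, King–Werner, Kurchatov, Ulm and Moser, the secant method, and their multistep versions. By the order of (1.4) we mean its worst-case R-order over all spaces, all smooth $F$ and all admissible updates.

We show that the usual error inequalities always become exact after a polynomial change of the $d$ stored variables. The proof uses Butcher's trees [6] and an argument of the type used by Kurosh [11] and Shirshov [14] for subalgebras of free algebras. Its plan is analogous to the train track algorithm of Bestvina and Handel [4]. Weighted leading forms were used for degree growth by Blanc and van Santen [5], and Lemma 2.6 is a standard Green function argument, as in [8,15].

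Section 2 contains the main theorem and its proof. Examples and conclusions follow in Sections 3 and 4.

## 2. Convergence

The error of the $n$-th state is

$$\varepsilon_n=\max\{\|x_n^1-x^*\|,\dots,\|x_n^k-x^*\|,\|T_n-F'(x^*)^{-1}\|\}.$$

Here and below, everything concerning $T$ is omitted if $j=0$.

Replacing $F(x)$ by $F'(x^*)^{-1}F(x^*+x)$ and $T$ by $TF'(x^*)$ changes only the constant in (1.4). Thus we may assume $E_1=E_2$, $x^*=0$ and $F'(0)=I$. Put $B_\ell=F^{(\ell)}(0)/\ell!$. The following two conditions are called (A).

- The linear part of $(\varphi_1,\dots,\varphi_k)$ at the limit state, which is a constant $k\times k$ matrix, is nilpotent.
- The vector $r$ has no linear part.

The first condition is necessary for superlinear convergence even when $F(x)=x$.

Define $\mathcal P_{k,j}$ as the set of $\lambda>1$ such that $Hw=\lambda w$ for a vector $w$ with positive entries and a $d\times d$ matrix $H$ of nonnegative integers. We require each of the first $k$ rows of $H$ to have a nonzero entry in the first $k$ columns. This requirement is automatic if $j=0$.

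**THEOREM 2.1.** *Let a method (1.4) satisfy (A). There are $\lambda\in\mathcal P_{k,j}$ and integers $N,m_0$, depending only on the method, with the following properties.*

*(i) For all Banach spaces, all $F\in C^N$ and all $C$, every sequence (1.4) starting close enough to the limit state satisfies*

$$\varepsilon_n\le c\,\rho^{\lambda^n}\qquad\text{for some } c>0,\ \rho\in(0,1). \tag{2.1}$$

*(ii) For each $m\ge m_0$ there is an admissible rule for choosing $T_{n+1}$ such that, for almost every system*

$$F(x)=x+\sum_{\ell=2}^NB_\ell(x,\dots,x),\qquad x\in\mathbb R^m, \tag{2.2}$$

*and almost every initial state close to the limit state,*

$$\varepsilon_n\ge\rho_1^{\lambda^n}\qquad\text{for some }\rho_1>0. \tag{2.3}$$

*(iii) If the constants in the formulas are rational, then $\lambda$ is computed by a terminating algorithm.*

*Conversely, every number in $\mathcal P_{k,j}$ is the order of a method (1.4) satisfying (A). If $j=1$, this method can be chosen to use (1.5) and no inversions.*

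We need some notation and five lemmas.

**Trees.** Fix an alphabet of vector letters and operator letters. A *tree* is one of the following:

- a vector letter;
- an expression $L(t)$, where $L$ is an operator letter and $t$ is a tree;
- an expression $B_\ell(t_1,\dots,t_\ell)$ with $\ell\ge2$ unordered trees as arguments.

Let $V$ be the real vector space with the trees as a basis. Its symmetric algebra $\operatorname{Sym}V$ is the polynomial ring whose variables are the trees. For a monomial $b=t_1\cdots t_\ell$ write

$$B(b)=B_\ell(t_1,\dots,t_\ell)\quad(\ell\ge2),\qquad B(b,\cdot)=B_{\ell+1}(t_1,\dots,t_\ell,\cdot)\quad(\ell\ge1),$$

and extend linearly in $b$. Let $W$ have as a basis the operator letters and the symbols $B(b,\cdot)$ for monomials $b$. It acts on $V$, with $B(b,\cdot)v=B(bv)$. Elements of $V$ and $W$ are called *polynomials*, and basis elements are called *terms*. Substituting elements of $V$ for vector letters and elements of $W$ for operator letters preserves both spaces.

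Describe the state by $z_i=x^i$ for $i\le k$ and by $z_d=T^{-1}-I$. Taylor's formula and the Neumann series expand each computed point or vector into a formal series of trees. This series does not depend on $F$. Moreover,

$$[x,y;F]-I\sim\sum_{\ell\ge1}\sum_{i=0}^{\ell}B(x^iy^{\ell-i},\cdot),$$

so $K-I$ expands into terms of $W$. We use the same symbol for a computed quantity and its series. Near the limit state, and up to a change of $C$, a step of (1.4) is equivalent to

$$z_i'=f_i(z)\quad(i\le k),\qquad z_d'=f_d(z)+\eta,\qquad \|\eta\|\le C(\|Q\|^s+\|r\|), \tag{2.4}$$

where $f_d=K-I$ and $Q=z_d-f_d$. We treat $\eta$ as another operator letter.

**Gauges.** We allow coordinates $y=\theta(z)$, where $\theta$ is composed of invertible linear changes of the $k$ points and substitutions $z_i\mapsto z_i-P$. Here $P$ is a polynomial of the same type as $z_i$ that does not contain $z_i$. The inverse of $\theta$ is also polynomial. In these coordinates (2.4) reads $y_i'=g_i(y,\eta)$.

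Give $y_i$ a weight $w_i>0$. The weight of a term is the sum of the weights of its letters, counted with multiplicity. Let $\nu$ denote the least weight occurring in a series. Give $\eta$ the weight

$$w_\eta=\min\{s\,\nu(Q),\nu(r)\},$$

and drop it if $w_\eta=\infty$. We call $(\theta,w)$ a *gauge of ratio $\mu>1$* if

$$\nu(g_i)\ge\mu w_i\qquad(1\le i\le d). \tag{2.5}$$

For an actual state put $|y|=\max_i\|y_i\|^{1/w_i}$.

**LEMMA 2.2.** *For a gauge of ratio $\mu$ there is $N$ such that, if $F\in C^N$, every step near the limit state satisfies*

$$|y'|\le c|y|^\mu. \tag{2.6}$$

*The ratios of all gauges of a given method are bounded above.*

*Proof.* A term in $y$ of weight $t$ has norm $O(|y|^t)$. Taylor remainders are $O(|y|^t)$ for any prescribed $t$ if $N$ is large. Hence (2.4) gives $\|\eta\|=O(|y|^t)$ for $t=\min\{w_\eta,\mu\max_iw_i\}$, and (2.6) follows from (2.5).

Now apply the method to $x^2-\alpha=0$, with $\alpha$ near $1$. Start from $x^i=1$, $T=1/2$, and take $T_{n+1}=K^{-1}$. One step is a fixed rational map of the state and $\alpha$. Thus $x_n^1$ is a rational function of $\alpha$ of degree at most $D^n$, where $D$ depends only on the method.

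Estimate (2.6) is uniform in $\alpha$. It shows that $(x_n^1)^2-\alpha$ vanishes at $\alpha=1$ to order at least $\mu^n\min w_i/\max w_i$. This rational function is nonzero and has degree at most $2D^n+1$. Therefore $\mu\le D$. ∎

For fixed coordinates, define $\mathcal A_i\subset\mathbb Z_{\ge0}^d$ as follows. Take a term of $g_i$, replace each occurrence of $\eta$ by $s$ copies of a term of $Q$ (if $s<\infty$) or by one term of $r$, and count the letters $y_1,\dots,y_d$. The sets $\mathcal A_i$ do not depend on $w$, and (2.5) says that

$$a\cdot w\ge\mu w_i\qquad(a\in\mathcal A_i,\ 1\le i\le d). \tag{2.7}$$

Call $a\in\mathcal A_i$ *tight* if equality holds.

**LEMMA 2.3.** *Suppose (2.7) holds for some sets $\mathcal A_i\subset\mathbb Z_{\ge0}^d$, positive weights $w$ and $\mu>1$.*

*(a) Suppose the indices can be ordered $i_1,\dots,i_d$ so that every tight $a\in\mathcal A_{i_h}$ has a nonzero entry at one of $i_1,\dots,i_{h-1}$. Then (2.7) holds with other weights and a strictly larger ratio.*

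*(b) In any case, (2.7) holds with some weights and a ratio $\mu'\ge\mu$ that is the spectral radius of a nonnegative integer matrix of size at most $d$.*

*Proof.* (a) Increase $w_{i_h}$ by $\delta_h=\delta(2\mu)^{-h}$. In a tight inequality for $i_h$, the left side grows by at least $2\mu\delta_h$ and the right side by $\mu\delta_h$. The other inequalities have a common positive margin, because the values $a\cdot w$ have no finite accumulation point. For small $\delta>0$ all inequalities therefore have a common positive margin, and $\mu$ can be increased.

(b) Choose an integer $L\ge\mu\max w_i/\min w_i$. Add $L$ times each coordinate vector to every $\mathcal A_i$. Then (2.7) still holds. The feasible pairs $(w',\mu')$ with $\min w_i'=1$ and $\mu'\ge\mu$ form a nonempty compact set, since $\mu'w_i'\le L$. Take one with maximal $\mu'$.

Successively remove an index if each of its tight vectors has a nonzero entry at an index already removed. By (a), a nonempty set of indices remains. Each remaining index has a tight vector supported on this set. These vectors are the rows of a nonnegative integer matrix with a positive eigenvector for $\mu'$. Hence $\mu'$ is its spectral radius. ∎

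Given a gauge, let $g_i^0$, $Q^0$ and $r^0$ be the parts of $g_i$, $Q$ and $r$ of weights $\mu w_i$, $w_\eta/s$ and $w_\eta$, respectively. Put $Q^0=0$ if $s=\infty$.

*Restriction to* $J\subset\{1,\dots,d\}$ means setting $y_l=0$ for $l\notin J$, and also setting $\eta=0$ if this makes both $Q^0$ and $r^0$ zero. If it does not, we say that $\eta$ *survives*. Write $u_i$ for the restriction of $g_i^0$. The gauge is *reduced* if there is a nonempty $J$ such that:

- $u_l=0$ for all $l\notin J$;
- no $u_i$ with $i\in J$ is a polynomial, possibly zero, in the $u_l$ with $l\in J\setminus\{i\}$.

**LEMMA 2.4.** *Under (A), a reduced gauge exists.*

*Proof.* Choose linear coordinates in which the linear part of $f_i$, $i\le k$, contains only $z_l$ with $i<l\le k$. Put $\mu=2^{1/(k+1)}$, give the $i$-th point weight $\mu^i$, and give the operator weight $1$. Nonlinear terms and $\eta$ have weight at least $2$, and every term of $f_d$ contains a point. So this is a gauge.

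Given any gauge, start with $J=\{1,\dots,d\}$. Suppose that $u_i=P(u_l:l\in J\setminus\{i\})$ for some $i\in J$. We may take $P$ homogeneous of weight $w_i$. Replace the coordinate $y_i$ by $y_i-P(y)$. This change preserves weights and commutes with restriction to every set containing $J$. Thus we still have a gauge, and the restriction of the new $g_i^0$ to $J$ is zero. Remove $i$ from $J$ and repeat. The vanishing obtained at earlier stages is preserved.

If the process stops at a nonempty $J$, the gauge is reduced. Otherwise let $i_1,\dots,i_d$ be the order of removal. Each term of $g_{i_h}^0$ then satisfies one of two conditions:

- it contains a letter removed earlier;
- it contains $\eta$, and all terms of $Q^0$ and $r^0$ contain a letter removed earlier.

Lemma 2.3(a) therefore gives a gauge of larger ratio. Apply Lemma 2.3(b) to it and start again.

The ratios so obtained increase strictly and are bounded by Lemma 2.2. Integer matrices of size at most $d$ with bounded spectral radius have only finitely many characteristic polynomials. Hence the procedure ends with a reduced gauge. ∎

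The next lemma shows that no further cancellation is hidden in a reduced gauge.

**LEMMA 2.5.** *For a reduced gauge there are a finite-dimensional space, finitely many nonzero symmetric maps $B_\ell$ on it, and periodic sequences of states $\xi_n$ and operators $\bar\eta_n$ such that*

$$\xi_{n+1}=g^0(\xi_n,\bar\eta_n). \tag{2.8}$$

*The $i$-th component of $\xi_n$ is nonzero exactly when $i\in J$. If $\eta$ survives, one of $Q^0,r^0$ is nonzero at every $\xi_n$. Otherwise $\bar\eta_n=0$.*

*Proof.* Normalize $\min w_i=1$. Use the alphabet consisting of the $y_i$ with $i\in J$, new vector letters $e_0,e_1,\dots$, and, if $\eta$ survives, operator letters $\eta_0,\eta_1,\dots$. Give $e_n$ and $\eta_n$ the weights $\mu^n$ and $\mu^nw_\eta$. The substitution

$$\sigma:\quad y_i\mapsto u_i(y,\eta_0),\qquad e_n\mapsto e_{n+1},\qquad \eta_n\mapsto\eta_{n+1}$$

multiplies weights by $\mu$. If the operator letter $y_d$ is present, then

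$$u_d=c\,\eta_0+B(\beta,\cdot) \tag{2.9}$$

for a scalar $c$ and some $\beta\in\operatorname{Sym}V$, because the term $y_d$ has the wrong weight.

*Step 1: $\sigma$ is injective on $V$.* Suppose not, and take a nonzero homogeneous $R$ of least weight with $\sigma R=0$. Sorting trees by their roots, write

$$R=R_1+\sum_n\eta_n(v_n)+y_d(v)+B(b),$$

where $R_1$ is a combination of vector letters. The elements $v_n$, $v$ and the variables of $b$ have smaller weight than $R$.

If $y_i$ occurs in $R_1$, it occurs in no other term of $R$, by weight. Setting $e_n=\eta_n=0$ for $n\ge1$ in $\sigma R=0$ then expresses $u_i$ through the other $u_l$. This is excluded. So $R_1$ contains only letters $e_n$, and comparing trees with one vertex gives $R_1=0$. Comparing trees with root $\eta_{n+1}$ gives $\sigma v_n=0$, hence $v_n=0$.

Let $S$ be the image under $\sigma$ of the span of the trees of smaller weight than $R$. On that span $\sigma$ is injective, and so is the induced map of symmetric algebras. If $v=0$, it follows that $b=0$ and $R=0$. Thus $v\ne0$ and $\sigma v\ne0$. By (2.9),

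$$c\,\eta_0(\sigma v)+B(\beta\cdot\sigma v+\sigma b)=0 .$$

Therefore $c=0$ and $\beta\cdot\sigma v\in\operatorname{Sym}S$. Now $\operatorname{Sym}V$ is a polynomial ring over the domain $\operatorname{Sym}S$, and $0\ne\sigma v\in S$. Hence $\beta\in\operatorname{Sym}S$.

So $u_d=\sigma B(\beta',\cdot)$ with $\beta'$ homogeneous of weight $w_d$. Such a $\beta'$ cannot contain $y_d$. Setting the auxiliary letters to zero as before contradicts reducedness.

*Step 2: closing the orbit.* Choose an integer $N_0\ge1+\mu\max w_i$, with also $N_0\ge1+w_\eta$ if $\eta$ survives. Put $\Lambda=\mu N_0$ and choose an integer $p$ with $\mu^p>\Lambda^2$. Let

$$E=V/(\sigma^p-I)V .$$

Write $V_t$ for the part of $V$ of weight $t$. The space $E$ is a direct sum indexed by weights modulo powers of $\mu^p$. Each summand is the direct limit of the injections $\sigma^p:V_t\to V_{\mu^pt}$. In particular, the class $[v]$ of a nonzero homogeneous element is nonzero.

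Define $B_\ell$ on a product of summands as follows. If they admit representative weights whose pairwise ratios are at most $\Lambda$, put

$$B_\ell([v_1],\dots,[v_\ell])=[B_\ell(v_1,\dots,v_\ell)]$$

for representatives with such weights. Otherwise put $B_\ell=0$ on that product. Since $\mu^p>\Lambda^2$, two such choices differ by a common power of $\sigma^p$. Thus $B_\ell$ is well defined, symmetric and multilinear.

In the same way, put $\bar\eta_n[v]=[\eta_{n'}(v)]$ when $n'\equiv n\pmod p$ and the weight of $v$ lies in $[\mu^{n'}/\Lambda,\mu^{n'}\Lambda]$. Put $\bar\eta_n=0$ on the remaining summands.

Every element of $W$ without the term $y_d$ now defines an operator on $E$, and applying $\sigma^p$ does not change this operator. For $n\ge1$, let $\xi_n$ be the state defined by $\sigma^ny_i$ for $i\in J$, with the other components zero. This makes sense by (2.9), and $\xi_n$ has period $p$.

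Let $t$ be a tree in $y,\eta_0,e_0$ of weight at most $N_0$. We claim that

$$t(\xi_n,\bar\eta_n,[e_n])=[\sigma^nt]. \tag{2.10}$$

The images under $\sigma^n$ of its subtrees, and the images under $\sigma^{n-1}$ of the variables of $\beta$, all have weights in $[\mu^{n-1},\mu^nN_0]$. Hence every operation needed to evaluate $t$ is given by the defining formulas above, and (2.10) follows by induction on $t$.

Formula (2.10) gives (2.8). By Step 1, it also shows that nonzero homogeneous elements of $V$ in these letters, of weight at most $N_0$, have nonzero values. The same holds in $W$ up to weight $N_0-1$, as we see by applying the operator to $e_0$. This proves the assertions about nonvanishing.

*Step 3: finite dimension.* Let $E_0$ be the span of the finitely many vectors (2.10). Restrict all operators and all $B_\ell$ to $E_0$, and compose them with a linear projection onto $E_0$. The values (2.10) and the identities (2.8) are unchanged. The maps $B_\ell$ with $\ell>N_0+1$ are not used and may be set to zero. ∎

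**LEMMA 2.6.** *Fix a gauge of ratio $\lambda$. Let $F$ be one system (2.2), or let it range over all systems (2.2). Suppose that $\eta$ is chosen, periodically in $n$, as a rational function of $y$ and of the coefficients of $F$, regular at $y=0$ and of weighted order at least $w_\eta$. Let $\Psi_n^0$ be the map whose $i$-th component is the part of weight $\lambda w_i$ of the $n$-th step.*

*If for one of these $F$ there is a sequence $\xi_{n+1}=\Psi_n^0(\xi_n)$ with $\inf|\xi_n|>0$, then (2.3) holds for almost all nearby initial states, for the fixed $F$ or for almost all $F$, respectively.*

*Proof.* Complexify the state and the coefficients, keeping the coefficients in an arbitrarily large ball that contains the given ones. For a sufficiently large $c\ge1$, the steps are holomorphic on $\{c|y|<1\}$ and satisfy $c|y'|\le(c|y|)^\lambda$. Therefore

$$U_n=\lambda^{-n}\log(c|y_n|)$$

is a decreasing sequence of plurisubharmonic functions of the initial state and the coefficients.

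For the given $F$, take the initial state with components $t^{w_l}e^{\mathrm i\tau w_l}\xi_{0,l}$, where $t>0$ is small and $\tau\in\mathbb R$. The mean value over $\tau$ of $e^{-\mathrm i\tau\lambda^nw_l}y_{n,l}$ is the part of $y_{n,l}$ of weight $\lambda^nw_l$. It equals $t^{\lambda^nw_l}\xi_{n,l}$. Hence, on the compact set $|y_0|\le t|\xi_0|$,

$$\max U_n\ge\log t+\lambda^{-n}\log|\xi_n| ,$$

and the right side is bounded below. By upper semicontinuity and monotonicity, $U=\lim U_n$ is finite somewhere. So $U$ is plurisubharmonic and $\{U=-\infty\}$ is pluripolar.

Monge–Ampère measures of locally bounded plurisubharmonic functions give no mass to pluripolar sets [3]. Lebesgue measure on the real subspace is a multiple of the Monge–Ampère measure of $\sum|\operatorname{Im}\zeta_l|$, where the $\zeta_l$ are the coordinates. Thus $U$ is finite at almost every real point. There $c|y_n|\ge\exp(\lambda^nU)$, which gives (2.3). Fubini's theorem completes the proof. ∎

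*Proof of Theorem 2.1.* Take a reduced gauge from Lemma 2.4 and let $\lambda$ be its ratio. Iterating (2.6) gives (i).

For each $i\in J$ choose a term of $u_i$. Replace any $\eta$ in it by means of a term of the restricted $Q^0$ or $r^0$. This gives a tight vector supported on $J$. Every tree contains a vector letter, so the vectors belonging to points have a nonzero entry at a point.

If $J$ contains a point, copy its row and its weight to all indices outside $J$. If it does not, then $\lambda$ is an integer and we take $H=\lambda I$. In both cases $\lambda\in\mathcal P_{k,j}$.

For (ii), use Lemma 2.5, renumbering its sequences from $n=0$. Take $m_0=\dim E_0$ and $N\ge N_0+1$. For $m>m_0$, extend all maps to $\mathbb R^m$ through a projection onto $E_0$. Choose $T_{n+1}=(K+\eta)^{-1}$, where

$$\eta=\psi_n(Q)^s\,\bar\eta_n\qquad\text{or}\qquad\eta=\psi_n(r)\,\bar\eta_n .$$

Here $\psi_n$ is a periodic sequence of linear functionals equal to $1$ at $Q^0(\xi_n)$ or at $r^0(\xi_n)$, respectively. If $\eta$ does not survive, take $\eta=0$. This rule is admissible by (2.4), and $\Psi_n^0(\xi_n)=\xi_{n+1}$ by (2.8). Lemma 2.6 gives (ii).

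For (iii), follow the proof of Lemma 2.4. In Lemma 2.3(b), vectors $a$ with coordinate sum above $L$ impose no further constraint. So that step is a finite optimization problem over the real algebraic numbers. The forms $u_i$ depend on finitely many Taylor coefficients. Deciding whether one is a polynomial in the others is a finite linear problem. Termination was proved above.

For the converse, let $Hw=\lambda w$ with $H=(h_{il})$. We may assume that every row $i$ has a nonzero entry in a column $l(i)\le k$. Otherwise $\lambda$ is an integer, and we take all rows equal to $(\lambda,0,\dots,0)$ and all weights equal.

Put $Z=T$ if $j=1$ and $Z=F'(x^1)^{-1}$ if $j=0$. Let $o$ be the result of a large fixed number of steps $x\mapsto x-ZF(x)$ starting at $x^1$. Then $\nu(o)$ is as large as we wish. Define

$$D_l=Z\big(F'(x^l)-F'(o)\big)\quad(l\le k),\qquad D_d=I-TF'(o)\quad(\text{if }j=1),$$

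$$\varphi_i=o+\Big(\prod_{l=1}^dD_l^{\,h_{il}-\delta_{l,l(i)}}\Big)\big(x^{l(i)}-o\big)\qquad(1\le i\le d).$$

If $j=1$, take $K=F'(\varphi_d)$ and use (1.5) with $s$ large.

The leading parts of the factors are $2B_2(z_l,\cdot)$ and $z_d$. So $w$ is a gauge of ratio $\lambda$ in the original coordinates, which also implies (A). For $F(x)=x+x^2$ on $\mathbb R$, the leading map consists of monomials with coefficients at least $1$. Its orbit from $(1,\dots,1)$ stays away from zero. By Lemmas 2.2 and 2.6, the order is $\lambda$. ∎

The theorem also shows that a stored inverse can always be replaced by products without changing the order.

**COROLLARY 2.7.** *Assume (A), $j=1$ and $r=0$. Let $\lambda_\infty$ be the order with $T_{n+1}=K^{-1}$. If $s>\lambda_\infty^d$, then (2.1) and (2.3) hold with $\lambda=\lambda_\infty$ for the hyperpower update (1.5), in the sense of Theorem 2.1.*

*Proof.* Take a reduced gauge for the exponent $s$, with ratio $\lambda$. Exact inversion is admissible, so $\lambda\le\lambda_\infty$.

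Let $\omega=\min_{i\in J}w_i$. List the weights in $J$ increasingly. Let $J_0$ contain the indices before the first ratio of consecutive weights that exceeds $\lambda$, or all of $J$ if there is none. For $i\in J_0$, the form $u_i$ contains no $y_l$ with $l\notin J_0$. Its weight is at most $\lambda^d\omega$, whereas a surviving $\eta$ has weight at least $s\omega$. So it contains no $\eta$ either.

For (1.5), the part of $\eta$ of weight $w_\eta$ is $(Q^0)^s$. For exact inversion it is zero. In both cases the leading map preserves the subspace $\{y_l=0,\ l\notin J\}$. On this subspace the components in $J_0$ follow the periodic orbit of Lemma 2.5. Lemma 2.6 gives (2.3) for both updates, and hence $\lambda=\lambda_\infty$. ∎

**REMARK 2.8.** *If $s>\lambda$, the points alone have R-order exactly $\lambda$ whenever (2.3) holds.* Indeed, $K-I$ and $r$ vanish when all stored points are zero, so

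$$\|z_d'\|\le c\big(\|z_d\|^s+\max_{i\le k}\|z_i\|\big).$$

An R-order above $\lambda$ for the points would therefore give an R-order above $\lambda$ for the whole state.

**REMARK 2.9.** *A general polynomial iteration in a Banach space can have any order $\lambda>1$.* Put $w_0=1$, $a_i=\lfloor\lambda w_i\rfloor-1$ and $w_{i+1}=\lambda w_i-a_i\in[1,2)$. The polynomial map $x_i'=x_{i+1}x_0^{a_i}$ on $\ell^\infty$ sends $(t^{w_i})_i$ to $(t^{\lambda w_i})_i$. These orbits majorize all orbits near zero, so the order is $\lambda$.

## 3. Examples

In this section $k=j=1$, and we write $M=T^{-1}-I$.

**EXAMPLE 3.1.** *Under (A), a method (1.4) storing one point and one operator has no order other than $4$ in the interval*

$$\frac{1+\sqrt{45}}2=3.854\ldots<\lambda<\frac{1+\sqrt{53}}2=4.140\ldots$$

The matrix $H$ has trace at least $1$, so its second eigenvalue satisfies $1-\lambda\le\lambda'\le\lambda$. If $\lambda$ is not an integer, then $(4-\lambda)(4-\lambda')$ is a nonzero integer. Hence $|\lambda-4|(\lambda+3)\ge1$, which excludes the interval. Both endpoints are orders. They come from the matrices with first row $(1,1)$ and second row $(11,0)$ or $(13,0)$.

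**EXAMPLE 3.2.** *The three methods (1.2), (1.3) have exact orders $1+\sqrt3$, $4$ and $3$.*

Here $s=6$. Each substep has the form $u\mapsto Mu-B_2(u,u)+\cdots$, and

$$[2u-v,v;F]=I+2B_2(u,\cdot)+B(v^2-2uv+4u^2,\cdot)+\cdots .$$

Substitution gives the following gauges in the coordinates $(x,M)$.

| $K$ | weights of $x,M$ | leading forms of $x',M'$ | ratio |
|---|---|---|---|
| $[2p_n-x_n,x_n;F]$ | $\sqrt3,\ 1$ | $M^3x,\ \ 2B_2(Mx,\cdot)$ | $1+\sqrt3$ |
| $[2x_{n+1}-q_n,q_n;F]$ | $1,\ 1$ | $u=M^2(Mx-B_2(x,x)),\ \ 2B_2(u,\cdot)$ | $4$ |
| $[2x_{n+1}-x_n,x_n;F]$ | $3,\ 2$ | $M^3x,\ \ B_3(x,x,\cdot)$ | $3$ |

The letter $\eta$ occurs in none of the leading forms. For $F(x)=x+x^2+x^3$ on $\mathbb R$, the first and third leading maps are $(M^3x,2Mx)$ and $(M^3x,x^2)$. The second preserves the line $M=2x$ and acts on it by $x\mapsto4x^4$. Each has an orbit bounded away from zero, so Lemmas 2.2 and 2.6 give the stated orders. By Remark 2.8, they are also the orders of $\{x_n\}$.

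Thus the first method does not have the order four announced in [1]. Its order $2.732\ldots$ agrees with the values $2.7545$, $2.7145$ and $2.7309$ in [1, Table 4].

**EXAMPLE 3.3.** *Changes of coordinates cannot be omitted.* Consider Chebyshev's method with a stored inverse:

$$x'=x-TF(x)-\tfrac12TF''(x)\big(TF(x),TF(x)\big),\qquad K=F'(x'),\qquad r=0 .$$

Here $x'=Mx-2B_2(x,x)+\cdots$, where the omitted terms are at least cubic. No gauge in the coordinates $(x,M)$ has ratio above $2$. In the coordinates $x$ and $G=M-2B_2(x,\cdot)$, however,

$$x'=Gx+\cdots,\qquad G'=\eta+3B_3(x',x',\cdot)+\cdots .$$

Let $2\le s\le6$, and define $\lambda\in[2,3]$ by $\lambda(\lambda-1)=s$. The weights $(1,\lambda-1)$ give $w_\eta=s$ and a gauge of ratio $\lambda$. It is reduced, because the first leading form is nonzero and only the second contains $\eta$. The order of (1.4) is therefore

$$\lambda=\frac{1+\sqrt{1+4s}}2 ,$$

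and Chebyshev's order three is first reached at $s=6$.

## 4. Conclusion

For the methods of Definition 1.1 under (A), the worst-case order in Banach spaces is given by an integer matrix with one row for each stored object. The possible orders form exactly the set $\mathcal P_{k,j}$. Each is already attained in finite dimension, and it can be computed from the formula when the constants are rational. In particular, a method storing only $x_n$ and $T_n$ has an order that is an integer or a quadratic irrationality, however many substeps it makes.

The results have limits. For the particular update (1.5) with small $s$, the estimate (2.1) always holds, but its sharpness was shown only in the cases treated above. Formulas involving inner products or several independently updated inverses are not covered. Steffensen-type and other divided differences enter only through the tolerance $r$. Whether the order remains algebraic for arbitrary polynomial recurrences in several operators is left open.
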